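# A Converse to the Fisher SAM Bound: The Price of Flatness on Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher SAM minimises the worst training loss over a Fisher ellipsoid of radius $\gamma$. Its generalisation bound controls a Gaussian-perturbed test loss by this objective plus a term of order $\sqrt{k/n}$, for $k\ge\log n$ parameters and $n$ examples. We prove an inequality in the opposite direction. Let $s$ be the expected amount by which the Fisher SAM loss of a learner's output exceeds the least possible training loss. Suppose that the covariance of locally averaged gradients dominates a multiple of the Fisher information, and that a fourth-moment condition holds. Then the same perturbed test loss exceeds the least training loss, in expectation, by at least a constant times $\min\{\gamma^2k/(ns),\,\gamma\}$. Thus, up to the cap $\gamma$, the lower bound grows as the minimum gets flatter. The result holds for every learner and every problem meeting the two conditions, and needs no convexity, smoothness or Gaussian noise. A three-class problem with label noise attains it up to constants, for gaps ranging from $k/n$ to $\sqrt{k/(n\log k)}$.

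## 1. Introduction

Models with similar training loss can behave very differently on new data. A long-standing proposal is to prefer those lying in flat regions of the training loss (Hochreiter & Schmidhuber, 1997). Sharpness-aware minimisation (SAM) makes this an objective by taking the worst loss in a Euclidean ball (Foret et al., 2021). Euclidean flatness, however, can be changed by reparametrisation without changing any prediction (Dinh et al., 2017).

Fisher SAM (Kim et al., 2022) measures the ball with the Fisher information instead. Its authors prove that a perturbed test loss is at most the Fisher SAM loss plus a complexity term of order $\sqrt{k/n}$. That term does not depend on the minimum found. If Fisher flatness promotes generalisation, one would hope to replace it by something smaller at flat minima.

In this paper we show that on noisy data the dependence goes the other way. Under label noise, the Fisher information bounds the covariance of the per-example gradients from below. A Fisher ellipsoid therefore always contains models whose training losses respond differently to a change of sample. If all of them are nearly optimal, then a few new examples can be fitted at almost no cost on the old ones. This forces a large gap between training and test loss.

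Our contributions are the following.

1. We prove a converse to the Fisher SAM bound, with the same objective and the same perturbed test loss (Theorem 3.2). It holds in expectation, at finite sample size and radius, for every learner and every problem satisfying a noise condition and a moment condition. For cross-entropy, these follow from label noise and local regularity of the gradients.
2. Under these conditions we deduce limits on any improved bound. At sufficiently flat near-global minima, the complexity term must be at least of order $\min\{\gamma^2k/(ns),\gamma\}$. For $\sqrt{k/n}\ll\gamma\ll1$, an upper bound of order $\sqrt{k/n}$ forces $s\gtrsim\gamma^2\sqrt{k/n}$, and it is tight on every problem that is this flat (Corollary 3.4).
3. We construct a classification problem with bounded cross-entropy loss and identity Fisher matrix on which the converse is tight up to constants over a range of flatness levels (Theorem 3.7).

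The main tool is a coupling between an exactly Gaussian perturbation and an exactly i.i.d. sample from an arbitrary distribution (Lemma A.1).

## 2. Background

Let $S$ consist of $n$ independent examples $z=(x,y)$ from a distribution $D$. Let $\ell(\theta;z)\ge0$ be a loss on $\theta\in\mathbb R^k$, with training average $l_S$ and finite population mean $l_D$. The Fisher information of the predictive model is

$$F(\theta)=\mathbb E_x\,\mathbb E_{y\sim p(\cdot|x,\theta)}\big[\nabla\log p(y|x,\theta)\,\nabla\log p(y|x,\theta)^\top\big].$$

We take it to be positive definite on a set $\Theta\subseteq\mathbb R^k$. The Fisher SAM loss is

$$l^\gamma_{FSAM}(\theta;S)=\sup_{\epsilon\in\mathcal E_\theta}l_S(\theta+\epsilon),\qquad \mathcal E_\theta=\{\epsilon:\epsilon^\top F(\theta)\epsilon\le\gamma^2\}.$$

For bounded losses, under covering and regularity conditions on $\Theta$, Kim et al. (2022, Theorem 3.2) show that with probability at least $1-\delta$,

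$$\mathbb E_\epsilon[l_D(\theta+\epsilon)]\le l^\gamma_{FSAM}(\theta;S)+\sqrt{\frac{O(k+\log\frac n\delta)}{n-1}}\quad\text{for all }\theta\in\Theta. \tag{1}$$

The perturbation in (1) is

$$\epsilon\sim\mathcal N(0,\rho^2F(\theta)^{-1}),\qquad \rho=\frac{\gamma}{\sqrt k+\sqrt{\log n}}. \tag{2}$$

We write $r=\rho\sqrt k$ for its root-mean-square Fisher length. If $k\ge\log n$, then $\gamma/2\le r\le\gamma$.

A *learner* is any rule, possibly randomised, that maps $S$ to some $\hat\theta\in\Theta$. Put $l_S^*=\inf_{\theta\in\mathbb R^k}l_S(\theta)$. We study two quantities:

$$s=\mathbb E\big[l^\gamma_{FSAM}(\hat\theta;S)-l_S^*\big],\qquad G=\mathbb E\big[l_D(\hat\theta+\epsilon)-l_S^*\big],$$

where $\epsilon$ is drawn from (2) at $\hat\theta$. The *excess* $s$ is sharpness plus optimisation error. It is small when the whole ellipsoid is nearly optimal, and an exact minimiser of the Fisher SAM loss makes it as small as possible. We call $G$ the *gap*. Their difference

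$$\Delta=G-s=\mathbb E\big[l_D(\hat\theta+\epsilon)-l^\gamma_{FSAM}(\hat\theta;S)\big]$$

is the smallest complexity term with which (1) holds in expectation for this learner. Throughout, all quantities that we integrate are assumed measurable.

## 3. Our Result: A Converse Bound

Classical asymptotics suggest what to expect. At a nondegenerate minimum with Hessian $H$ and gradient covariance $V$, the generalisation gap is about $\operatorname{tr}(H^{-1}V)/n$ (Takeuchi, 1976). For small $\gamma$, the excess is about $\lambda\gamma^2/2$, where $\lambda$ is the top eigenvalue of $F^{-1}H$. If $V\succeq aF$, the gap should then be at least $ak/(n\lambda)$, which is of order $\gamma^2k/(ns)$.

This calculation concerns a fixed problem as $n\to\infty$. It does not cover minima whose curvature is comparable to the sampling noise, and that is where the rate $\sqrt{k/n}$ arises. Our argument uses no expansion of the loss.

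Let $Q_\theta$ be the Gaussian (2) conditioned on $\mathcal E_\theta$. We take $\ell(\theta+\epsilon;z)$ to be square integrable under $Q_\theta\times D$. In place of the gradient we use the slope of the best affine fit to the loss under $Q_\theta$:

$$\bar\nabla\ell(\theta;z)=\mathbb E_{Q_\theta}[\epsilon\epsilon^\top]^{-1}\,\mathbb E_{Q_\theta}[\epsilon\,\ell(\theta+\epsilon;z)].$$

For a smooth loss this is an average of the gradient over the ellipsoid (Appendix B).

**Assumption 3.1.** There are $a,b>0$ such that, for every $\theta\in\Theta$,

$$\operatorname{Cov}_z\big(\bar\nabla\ell(\theta;z)\big)\succeq aF(\theta), \tag{A1}$$

$$\mathbb E_z\Big[\big(\operatorname{Var}_{\epsilon\sim Q_\theta}[\ell(\theta+\epsilon;z)-l_D(\theta+\epsilon)]\big)^2\Big]\le b^2r^4. \tag{A2}$$

Condition (A1) says that the data are noisy in every direction the model can see. Condition (A2) says that a random step of Fisher length $r$ changes the centred loss of a typical example by $O(r)$.

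**Theorem 3.2 (Converse bound for Fisher SAM).** *Let $n\ge144$ and let Assumption 3.1 hold. Then every learner satisfies*

$$G\ \ge\ \Psi(s):=\min\left\{\frac{a\,r^2k}{160\,n\,s},\ \frac{a^{3/2}\,r}{480\,b}\right\}. \tag{3}$$

*Equivalently, when $s<\infty$,*

$$\mathbb E\,l_D(\hat\theta+\epsilon)\ \ge\ \mathbb E\,l^\gamma_{FSAM}(\hat\theta;S)+\Psi(s)-s.$$

**Remark 3.3.** The proof uses $F$ only through Assumption 3.1, so it applies to any metric. What distinguishes the Fisher metric is the constant $a$. In the Euclidean metric, rescaling the parameters sends both the sharpness and $a$ to zero. In the Fisher metric, label noise keeps $a$ away from zero (Proposition 3.6).

The proof also gives (3) with $\epsilon\sim Q_{\hat\theta}$. Hence, if $\nabla^2l_D\preceq LF(\theta)$ on each $\theta+\mathcal E_\theta$ with $L\ge0$, the unperturbed model satisfies $\mathbb E[l_D(\hat\theta)-l_S^*]\ge\Psi(s)-L\gamma^2/2$.

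We outline the argument here and give the details in Appendix A.

*Proof (sketch).* Replace $m$ training examples by fresh ones. The new sample has the same law as the old, so its least loss has the same expectation. Now choose a perturbation that favours the fresh examples while keeping its prescribed distribution. For $m\gtrsim k$, this lowers their mean loss below the test loss by an amount of order $r\sqrt{k/m}$. On the retained examples, the perturbed model is within $s$ of optimal. Since the least loss cannot improve on average,

$$G\ \ge\ c\,r\sqrt{k/m}-\frac nm\,s$$

for a constant $c>0$. Optimising over $m$ gives (3). ∎

### 3.1 Consequences for the Upper Bound

Write $\nu=\sqrt{k/n}$ and $c_0=\min\{1,\ a/640,\ a^{3/2}/(960b)\}$. For $k\ge\log n$, Theorem 3.2 gives

$$s+\Delta=G\ \ge\ c_0\min\{\gamma^2\nu^2/s,\ \gamma\}. \tag{4}$$

**Corollary 3.4.** *Let $n\ge144$ and $k\ge\log n$, and let Assumption 3.1 hold. Every learner with $s<\infty$ satisfies the following.*

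1. *If $s\le\frac{c_0}2\gamma\min\{\nu,1\}$, then $\Delta\ge\frac{c_0}{2}\min\{\gamma^2k/(ns),\ \gamma\}$.*
2. *If $G<c_0\gamma$, then $s/\gamma^2\ge c_0\,k/(nG)$.*
3. *If $\Delta\le C\nu$ for some $C\ge0$, and $(C+1)\nu/c_0<\gamma\le1$, then $s\ge c_0\gamma^2\nu/(C+1)$.*

*Proof.* In case 1, $s$ is at most half of the right side of (4). In case 2, the minimum in (4) must be its first term. In case 3, the claim is immediate if $s\ge\nu$. Otherwise $G\le(C+1)\nu<c_0\gamma$, and case 2 applies. ∎

Part 1 rules out a valid complexity term that tends to zero with the excess. Part 2 says that a gap below $c_0\gamma$ can beat $k/n$ by a large factor only if the normalised excess $s/\gamma^2$ is correspondingly large.

Part 3 applies whenever (1) holds, with $C$ determined by the constants hidden there. The upper bound thus limits how flat a learner's minima can be. At this limit its rate cannot be improved. Indeed, suppose $s\le C'\gamma^2\nu$ with $C'\ge1$ and $\nu\le\gamma\le c_0/(2C')$. Then part 1 gives

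$$\Delta\ge\frac{c_0}{2C'}\sqrt{\frac kn}.$$

There is also a limit on flatness that holds in probability.

**Proposition 3.5.** *Let $n\ge144$, let Assumption 3.1 hold, and put $\Gamma=\mathbb E\sup_{\theta\in\mathbb R^k}(l_D(\theta)-l_S(\theta))$. For every learner and every $t\ge0$ with $\Psi(t)>t$,*

$$\mathbb P\big(l^\gamma_{FSAM}(\hat\theta;S)\le l_S^*+t\big)\le\frac{\Gamma}{\Psi(t)-t}.$$

For example, suppose $\Gamma=O(\nu)$, $k\ge\log n$ and $\nu\le\gamma\le\sqrt{c_0/2}$. For $\eta\le1$, an excess below $\eta\gamma^2\nu$ then has probability $O(\eta+\nu/\gamma)$.

### 3.2 Cross-Entropy with Label Noise

For $0<\eta\le\gamma$, let $\epsilon_\eta=\eta F(\theta)^{-1/2}\zeta$, where $\zeta$ is uniform on the unit sphere and independent of $z$.

**Proposition 3.6.** *Let the label set be finite, and let $\ell=-\log p(y|x,\theta)$ be continuously differentiable in $\theta$. Suppose that for all $\theta\in\Theta$ and $0<\eta\le\gamma$:*

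1. *$D(y|x)\ge\tau\,p(y|x,\theta)$ for all $x,y$;*
2. *the difference $e=\nabla\ell(\theta+\epsilon_\eta;z)-\nabla\ell(\theta;z)$ satisfies $\mathbb E[ee^\top]\preceq\frac\tau4F(\theta)$;*
3. *$\mathbb E\|F(\theta)^{-1/2}\nabla\ell(\theta+\epsilon_\eta;z)\|^4\le b_0^2k^2$.*

*Then Assumption 3.1 holds with $a=\tau/4$ and $b=4b_0$.*

The first condition holds for any architecture if every label has conditional probability at least $\tau$. Suppose also that $\Theta$ and the input space are compact and $\nabla\ell$ is jointly continuous. Then the other two conditions hold for all sufficiently small $\gamma$. The admissible radius and $b_0$ depend on the model and the distribution, but not on $n$.

### 3.3 Illustration: A Three-Class Problem That Attains the Bound

Consider the closed curve of logit vectors

$$\Big\{w\in\mathbb R^3:\ \sum_yw_y=0,\ \ \sum_ye^{w_y}=4\Big\}.$$

Parametrise it periodically as $w(\phi)$ by Fisher arc length, so that $\frac14\sum_ye^{w_y}(w_y')^2=1$. Let $T$ be the period. The input $x$ is uniform on $\{1,\dots,k\}$, and the model is

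$$p(y|x,\theta)=\tfrac14\exp\big(w_y(\sqrt k\,\theta_x)\big),\qquad \Theta=[0,T/\sqrt k]^k.$$

The cross-entropy loss is bounded by an absolute constant, $F\equiv I$, and $\Theta$ has diameter $T$. So the conditions of Kim et al. (2022) hold.

The label is class 1 with probability $\lambda$, and otherwise is drawn uniformly from the three classes. Below, $\asymp$ means equality up to absolute constants.

**Theorem 3.7 (Tightness).** *There is an absolute constant $\gamma_0>0$ with the following property. Let $n\ge144$, $k\ge\log n$, $\gamma\le\gamma_0$, and*

$$\max\{\nu\sqrt{\log k},\ \nu^2/\gamma\}\ \le\ \lambda\ \le\ \min\{1/2,\ \nu/\gamma\}.$$

*Then Assumption 3.1 holds with absolute constants, and empirical risk minimisation satisfies*

$$s\asymp\lambda\gamma^2,\qquad G\asymp\frac{k}{n\lambda}\asymp\Psi(s).$$

Take $\gamma=\nu\le\gamma_0$ and increase the label noise, so that $\lambda$ falls from $1/2$ to $\nu\sqrt{\log k}$. The model and its Fisher geometry stay fixed. The minimum becomes flatter, while the gap rises from order $k/n$ to order $\sqrt{k/(n\log k)}$. The product $sG$ remains of order $\gamma^2k/n$ throughout.

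An exact Fisher SAM minimiser has no larger excess. By Theorem 3.2, its gap is also at least of order $k/(n\lambda)$.

## 4. Related Work

The closest antecedent of (3) is the asymptotic formula $\operatorname{tr}(H^{-1}V)/n$ of Takeuchi (1976), which Thomas et al. (2020) compare with flatness as a predictor of generalisation. The inverse role of curvature is already visible there. Hansen & Sokol (2014) obtain a finite-sample counterpart for exact least squares under Gaussian noise. They show that the degrees of freedom are at least the expected divergence of the estimator, which is a trace of this form at regular points. Theorem 3.2 covers general losses and distributions, random inputs, arbitrary learners, and flatness at a finite radius.

Ky (2026) proves a lower bound of order $\gamma\sqrt{k/n}$ for the empirical fluctuation of a smooth loss over a small Fisher ball with a fixed centre. Our bound concerns the gap at the learner's output. Until it reaches its cap, it is larger by a factor of order $\gamma\sqrt{k/n}/s$. Balsubramani (2026) observes that the Fisher SAM ascent step has no first-order preference for flat directions when the Fisher matrix equals the Hessian. Wen et al. (2023) and Schliserman et al. (2025) construct particular problems on which Euclidean-flat minima generalise poorly. In contrast, (3) constrains every problem satisfying Assumption 3.1.

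Studying near-optimisers by perturbing the underlying randomness is an established method. It appears in work on the stability of empirical risk minimisation (Caponnetto & Rakhlin, 2006; Kur et al., 2023) and on multiple valleys of Gaussian fields (Chatterjee, 2014). Splitting the sign of a Gaussian into a linear part and a remainder comes from proofs of Grothendieck's inequality (Rietz, 1974). Our example is a classification analogue of Fisher's circle model (see Efron, 1978).

## 5. Conclusion

Under a noise condition and a moment condition, we have shown that the Fisher SAM excess and the gap of the perturbed model cannot both be small. The resulting trade-off is attained up to constants by a classification problem with label noise.

The theorem concerns flatness together with near-global optimality, so it says little about flat local minima with high training loss. It also does not rank optimisers by test accuracy, and it is compatible with the empirical gains of the damped diagonal algorithm used in practice. We have not determined the best constants in (3), or whether its cap can be raised.

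## Appendix A. Proofs of Theorem 3.2 and Proposition 3.5

### A.1 The coupling

**Lemma A.1.** *Let $h(g;z)$ be square integrable under $\mathcal N(0,I_k)\times D$, with $\mathbb E_zh(g;z)=0$ for almost every $g$. Define*

$$u(z)=\mathbb E_g[g\,h(g;z)],\qquad \omega(z)^2=\operatorname{Var}_g h(g;z).$$

*Suppose $\Sigma:=\mathbb E[uu^\top]\succeq\alpha^2I$ and $\mathbb E\,\omega^4\le K^4\alpha^4k^2$, where $\alpha,K>0$. Then $K\ge1$. Moreover, for every integer $m\ge81K^4k$ there is a coupling of $g\sim\mathcal N(0,I_k)$ and $(z_1,\dots,z_m)\sim D^m$ such that*

$$\frac1m\sum_{j=1}^m\mathbb E\,h(g;z_j)\le-\frac{\alpha k}{3\sqrt m}.$$

*Proof.* We have $\mathbb Eu=0$. The coordinates of $g$ are orthonormal and orthogonal to constants, so Bessel's inequality gives $\|u\|\le\omega$. Thus $k\alpha^2\le\mathbb E\omega^2\le K^2\alpha^2k$. Hence $K\ge1$ and $m\ge k$.

**Construction.** Draw $2m$ independent examples $z_j^+,z_j^-$ from $D$. Let $B$ be the $k\times m$ matrix with columns $d_j=u(z_j^+)-u(z_j^-)$. Using a singular value decomposition, choose a $k\times m$ matrix $M$ with

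$$MM^\top=I_k,\qquad \operatorname{tr}(M^\top B)=\|B\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. Its columns $M_j$ have norms $\mu_j\le1$, with $\sum_j\mu_j^2=k$.

Draw $N\sim\mathcal N(0,I_m)$ independently of the pairs, and set

$$g=-MN,\qquad \sigma_j=\operatorname{sign}(N_j),\qquad z_j=z_j^{\sigma_j}.$$

The signs are independent of the pairs, so $(z_j)\sim D^m$. Given the pairs, $g$ is standard Gaussian. It is therefore standard Gaussian and independent of the pairs.

Put $H_j(g)=h(g;z_j^+)-h(g;z_j^-)$. Then

$$h(g;z_j)=\tfrac12\big(h(g;z_j^+)+h(g;z_j^-)\big)+\tfrac12\sigma_jH_j(g).$$

The first term has mean zero, by the independence just noted.

**The linear part.** Condition on the pairs. In orthonormal Hermite polynomials,

$$\operatorname{sign}=\sum_{i\text{ odd}}c_i\mathrm{He}_i,\qquad c_1=\sqrt{2/\pi},\qquad \sum_ic_i^2=1.$$

Given $g$, the variable $N_j$ is Gaussian with mean $-\langle M_j,g\rangle$ and variance $1-\mu_j^2$. If $\mu_j>0$, Mehler's formula gives

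$$\mathbb E[\mathrm{He}_i(N_j)\mid g]=\mu_j^i\,\mathrm{He}_i\big(-\langle M_j,g\rangle/\mu_j\big).$$

Consequently

$$\mathbb E[\sigma_j\mid g]=-\sqrt{2/\pi}\,\langle M_j,g\rangle+R_j(g),\qquad \mathbb ER_j=0,\quad \mathbb ER_j^2\le(1-2/\pi)\mu_j^6.$$

This also holds when $\mu_j=0$, with $R_j=0$.

We have $\mathbb E_g[gH_j]=d_j$, and the standard deviation of $H_j$ is at most $\omega(z_j^+)+\omega(z_j^-)$. Since $\sqrt{1-2/\pi}<0.61$, Cauchy–Schwarz gives

$$\mathbb E[\sigma_jH_j(g)\mid\text{pairs}]\le-\sqrt{2/\pi}\,\langle M_j,d_j\rangle+0.61\,\mu_j^3\big(\omega(z_j^+)+\omega(z_j^-)\big).$$

By Hölder's inequality and $\sum_j\mu_j^4\le k$,

$$\mathbb E\sum_j\mu_j^3\,\omega(z_j^\pm)\le k^{3/4}(m\,\mathbb E\omega^4)^{1/4}\le\alpha k\sqrt m\,\xi,\qquad \xi:=K(k/m)^{1/4}\le\tfrac13.$$

Summing over $j$ yields

$$\sum_j\mathbb E\,h(g;z_j)\le-\frac{\mathbb E\|B\|_*}{\sqrt{2\pi}}+0.61\,\alpha k\sqrt m\,\xi. \tag{5}$$

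**The nuclear norm.** The vectors $\tilde d_j=(2\Sigma)^{-1/2}d_j$ are independent and have identity second moment. They also satisfy

$$\mathbb E\|\tilde d_j\|^4\le\frac{16\,\mathbb E\|u\|^4}{4\alpha^4}\le4K^4k^2.$$

So $A=\frac1m\sum_j\tilde d_j\tilde d_j^\top$ satisfies $\mathbb EA=I$ and

$$\mathbb E\operatorname{tr}\big[(A-I)^2\big]=\frac{\mathbb E\|\tilde d_1\|^4-k}{m}\le4k\xi^4.$$

For $x\ge0$ we have $\sqrt x\ge1+\frac12(x-1)-\frac12(x-1)^2$. Indeed, with $v=\sqrt x$, the difference is $\frac12v(v-1)^2(v+2)$. Applying this to the eigenvalues of $A$ gives $\mathbb E\operatorname{tr}A^{1/2}\ge k(1-2\xi^4)$. Since $\Sigma\succeq\alpha^2I$,

$$\mathbb E\|B\|_*\ge\sqrt{2m}\,\alpha\,\mathbb E\operatorname{tr}A^{1/2}\ge\sqrt{2m}\,\alpha k(1-2\xi^4).$$

Substitute this in (5). The lemma follows because, for $\xi\le1/3$,

$$\frac{1-2\xi^4}{\sqrt\pi}-0.61\,\xi\ \ge\ \frac{79}{81\sqrt\pi}-\frac{0.61}3\ >\ \frac13.\qquad∎$$

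### A.2 Proof of Theorem 3.2

Every fixed $\theta$ satisfies $l_D(\theta)\ge\mathbb El_S^*$, so $G\ge0$. We may therefore assume that $s$ and $G$ are finite.

**Step 1: restriction to the ellipsoid.** Fix $\theta\in\Theta$ and write $\epsilon=\rho F(\theta)^{-1/2}g$ with $g\sim\mathcal N(0,I_k)$. The event $\epsilon\in\mathcal E_\theta$ is

$$\mathcal I=\{\|g\|\le\sqrt k+\sqrt{\log n}\}.$$

Gaussian concentration gives $q:=\mathbb P(\mathcal I)\ge1-n^{-1/2}\ge11/12$. By symmetry, $\mathbb E[gg^\top\mathbf 1_{\mathcal I}]=\kappa I$ for a scalar $\kappa$. Cauchy–Schwarz gives $1-\kappa\le\sqrt{3(1-q)}\le1/2$.

Define

$$\tilde\ell(g;z)=\begin{cases}\ell(\theta+\rho F(\theta)^{-1/2}g;z)&\text{on }\mathcal I,\\[2pt] \mathbb E_{Q_\theta}\ell(\theta+\epsilon;z)&\text{otherwise,}\end{cases}\qquad h=\tilde\ell-\mathbb E_z\tilde\ell.$$

Then $\mathbb E_g\tilde\ell(g;z)=\mathbb E_{Q_\theta}\ell(\theta+\epsilon;z)$. For each $g$, the function $\tilde\ell(g;\cdot)$ is the loss of one model or an average of such losses. So every sample $S'$ of size $n$ satisfies

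$$l_{S'}^*\le\frac1n\sum_{z\in S'}\tilde\ell(g;z). \tag{6}$$

In the notation of Lemma A.1,

$$u(z)=\kappa\rho F(\theta)^{-1/2}\big(\bar\nabla\ell(\theta;z)-\mathbb E_z\bar\nabla\ell(\theta;z)\big),$$

$$\omega(z)^2=q\operatorname{Var}_{Q_\theta}[\ell(\theta+\epsilon;z)-l_D(\theta+\epsilon)].$$

By Assumption 3.1, the lemma applies with

$$\alpha=\rho\sqrt a/2,\qquad K^2=4b/a.$$

Fix an integer $m\ge81K^4k$ and put $W=\alpha k/(3\sqrt m)$.

**Step 2: resampling.** Given $(S,\hat\theta)$, apply the lemma at $\theta=\hat\theta$ to obtain $g$ and $z_1',\dots,z_m'$. The conditional law of the new examples is always $D^m$, so they are independent of $S$.

Let $m'=\min\{m,n\}$ and $f=m'/n$. Form $S'$ from $n-m'$ examples of $S$ and $m'$ new examples. Choose both index sets uniformly and independently of everything else. Then $S'\sim D^n$.

Average (6) over the index sets and the coupling. This gives

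$$\mathbb E[l^*_{S'}\mid S,\hat\theta]\le(1-f)\,\mathbb E_{Q_{\hat\theta}}l_S(\hat\theta+\epsilon)+f\big(\mathbb E_{Q_{\hat\theta}}l_D(\hat\theta+\epsilon)-W\big). \tag{7}$$

The first expectation on the right is at most $l^\gamma_{FSAM}(\hat\theta;S)$.

Let $G_Q$ be defined like $G$, but with $\epsilon\sim Q_{\hat\theta}$. Take expectations in (7) and subtract $\mathbb El^*_{S'}=\mathbb El_S^*$. We obtain $0\le(1-f)s+f(G_Q-W)$. Since $(1-f)/f\le n/m$,

$$G_Q\ge\frac{\alpha k}{3\sqrt m}-\frac{ns}m.$$

**Step 3: choice of $m$.** Take $m=\lceil m_0\rceil$, where

$$m_0=\max\Big\{81K^4k,\ \Big(\frac{6ns}{\alpha k}\Big)^2\Big\}.$$

Since $m_0\ge81$, we have $m\le82m_0/81$. Therefore

$$\frac{\alpha k}{3\sqrt m}-\frac{ns}m\ \ge\ \frac{\alpha k}{6\sqrt m}\ \ge\ \sqrt{\frac{81}{82}}\,\min\left\{\frac{a\,r^2k}{144\,ns},\ \frac{a^{3/2}r}{432\,b}\right\}\ \ge\ \frac{12}{11}\Psi(s). \tag{8}$$

Finally, the function $l_D(\cdot)-\mathbb El_S^*$ is nonnegative everywhere. Discarding the Gaussian mass outside the ellipsoid gives $G\ge qG_Q\ge\Psi(s)$. ∎

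### A.3 Proof of Proposition 3.5

Assume $\Gamma<\infty$. Let $\mathcal A$ be the event in the statement, and put $U=\sup_\theta(l_D(\theta)-l_S(\theta))$. Construct $S'$ as above, choosing $m$ with $t$ in place of $s$.

On $\mathcal A$, the right side of (7) is at most $l_S^*+t+fU-fW$. Off $\mathcal A$, we use instead

$$\mathbb E[l^*_{S'}\mid S,\hat\theta]\le\inf_\theta\big[(1-f)l_S(\theta)+f\,l_D(\theta)\big]\le l_S^*+fU.$$

Taking expectations gives $\mathbb P(\mathcal A)(W-t/f)\le\Gamma$. Since $1/f\le1+n/m$, inequality (8) gives $W-t/f\ge\Psi(t)-t$. ∎

## Appendix B. Proof of Proposition 3.6

Fix $\theta$ and write $F=F(\theta)$. Let $\varphi$ be the standard Gaussian density, and let $\varphi_0$ be its value on the boundary of $\mathcal I$. The function $\psi=(\varphi-\varphi_0)_+$ has weak gradient $-g\varphi(g)\mathbf 1_{\mathcal I}$. Integration by parts gives $\int\psi=\kappa$ and

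$$\bar\nabla\ell(\theta;z)=\frac1\kappa\int\nabla\ell(\theta+\rho F^{-1/2}g;z)\,\psi(g)\,dg.$$

The density $\psi/\kappa$ is radial and supported on $\mathcal I$. So this is an average of the gradient over a mixture of the laws of $\epsilon_\eta$, $\eta\le\gamma$.

**Condition (A1).** Fix $v\in\mathbb R^k$. Jensen's inequality and condition 2 give

$$\mathbb E_z\big\langle v,\bar\nabla\ell(\theta;z)-\nabla\ell(\theta;z)\big\rangle^2\le\tfrac\tau4\,v^\top Fv.$$

The score has mean zero under the model, so condition 1 gives

$$\operatorname{Var}_z\langle v,\nabla\ell\rangle\ \ge\ \mathbb E_x\min_c\sum_yD(y|x)\big(\langle v,\nabla\ell\rangle-c\big)^2\ \ge\ \tau\,v^\top Fv.$$

The triangle inequality for standard deviations yields (A1) with $a=\tau/4$.

**Condition (A2).** A standard Gaussian conditioned on a convex set satisfies the Poincaré inequality $\operatorname{Var}\chi\le\mathbb E\|\nabla\chi\|^2$ (Brascamp & Lieb, 1976). Let $\varsigma(z)$ be the standard deviation of $\ell(\theta+\epsilon;z)$ under $Q_\theta$. Then

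$$\varsigma(z)^2\le\rho^2\,\mathbb E_{Q_\theta}\|F^{-1/2}\nabla\ell(\theta+\epsilon;z)\|^2.$$

The law $Q_\theta$ is also a mixture of the laws of $\epsilon_\eta$. Condition 3 and Jensen's inequality therefore give $\mathbb E\varsigma^4\le b_0^2r^4$.

The standard deviation of $\ell-l_D$ under $Q_\theta$ is at most $\varsigma(z)+\mathbb E\varsigma$. Its fourth moment is thus at most $16b_0^2r^4$, which is (A2) with $b=4b_0$. ∎

## Appendix C. Proof of Theorem 3.7

Here $c$ and $C$ denote positive absolute constants that may change from line to line.

**The assumption.** The loss and its gradient are

$$\ell(\theta;z)=\log4-w_y(\sqrt k\,\theta_x),\qquad \nabla\ell(\theta;z)=-\sqrt k\,w_y'(\sqrt k\,\theta_x)\,\mathbf e_x,$$

where $\mathbf e_x$ is a coordinate vector. This gives $F=I$ and $\|\nabla\ell\|^2\le Ck$. Every label has probability at least $1/6$. So conditions 1 and 3 of Proposition 3.6 hold with $\tau=1/6$ and $b_0=C$.

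The matrix in condition 2 is diagonal. Since $w''$ is bounded, its $j$-th entry is at most $Ck\,\mathbb E(\epsilon_\eta)_j^2=C\eta^2$. Condition 2 therefore holds for all $\gamma\le\gamma_0$, with $\gamma_0$ an absolute constant. We also take $\gamma_0\le T/2$.

**The training loss.** Let $v_y\in\mathbb R^3$ be the $y$-th coordinate vector minus $(\frac13,\frac13,\frac13)$. Define

$$X_j=\frac kn\sum_{i=1}^n\mathbf 1\{x_i=j\}\,v_{y_i},\qquad \bar X=\mathbb EX_j=\lambda v_1.$$

Then

$$l_S(\theta)=\log4-\frac1k\sum_j\big\langle X_j,w(\sqrt k\,\theta_j)\big\rangle,$$

and $l_D$ is the same expression with $\bar X$ in place of $X_j$.

We have $\mathbb E\|X_j-\bar X\|^2\le\nu^2$. Each coordinate of $X_j$ is an average of $n$ independent terms, each bounded by $k$ and with variance at most $k$. Bernstein's inequality and a union bound give

$$\mathbb E\max_j\|X_j\|\le\lambda+C\big(\nu\sqrt{\log k}+\nu^2\log k\big)\le C\lambda. \tag{9}$$

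The logit curve is a regular level set of a strongly convex function on a plane. It is therefore smooth, closed and positively curved. For $X$ in that plane, let $\phi(X)$ maximise $\langle X,w(\phi)\rangle$, with an arbitrary choice at $X=0$. Let $d$ denote distance modulo $T$. Positive curvature and compactness give, for all $\phi$,

$$c\|X\|\,d(\phi,\phi(X))^2\le\big\langle X,w(\phi(X))-w(\phi)\big\rangle\le C\|X\|\,d(\phi,\phi(X))^2. \tag{10}$$

The empirical risk minimiser has $\sqrt k\,\hat\theta_j=\hat\phi_j:=\phi(X_j)$. By periodicity it attains $l_S^*$.

**The excess.** By (10),

$$l_S(\hat\theta+\epsilon)-l_S^*\le C\|\epsilon\|^2\max_j\|X_j\|.$$

Together with (9), this gives $s\le C\lambda\gamma^2$. For the reverse inequality, take $\epsilon_j=\gamma/\sqrt k$ for every $j$. Then (10) gives $s\ge c\gamma^2\,\mathbb E\|X_1\|\ge c\lambda\gamma^2$.

**The gap.** Put $\bar\phi=\phi(\bar X)$ and $\delta_j=d(\hat\phi_j,\bar\phi)$. By (10) and the optimality of $\hat\phi_j$,

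$$c\lambda\delta_j^2\le\big\langle\bar X,w(\bar\phi)-w(\hat\phi_j)\big\rangle\le\big\langle X_j-\bar X,w(\hat\phi_j)-w(\bar\phi)\big\rangle\le C\|X_j-\bar X\|\,\delta_j.$$

Hence $\delta_j\le C\|X_j-\bar X\|/\lambda$. Since $X_j-\bar X$ has mean zero,

$$\mathbb E[l_D(\hat\theta)-l_S^*]=\frac1k\sum_j\mathbb E\big\langle X_j-\bar X,w(\hat\phi_j)-w(\bar\phi)\big\rangle\le\frac{C\nu^2}\lambda.$$

Applying (10) to $\bar X$, and using $l_D(\hat\theta)\ge\min l_D$, we also get

$$\mathbb E[l_D(\hat\theta+\epsilon)-l_D(\hat\theta)]\le\frac{C\lambda}k\sum_j\mathbb E\big[\delta_j^2+k\epsilon_j^2\big]\le C\Big(\frac{\nu^2}\lambda+\lambda\gamma^2\Big).$$

Because $\lambda\le\nu/\gamma$, these two bounds give $G\le C\nu^2/\lambda$.

In the other direction, Theorem 3.2 and $s\le C\lambda\gamma^2$ give

$$G\ge\Psi(s)\ge c\min\{\nu^2/\lambda,\ \gamma\}=c\,\nu^2/\lambda,$$

where the last step uses $\lambda\ge\nu^2/\gamma$. Thus $G\asymp\Psi(s)\asymp k/(n\lambda)$. ∎
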